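\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\dep}{\mathsf{dep}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\Red}{\mathsf{Red}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Grz}{\mathsf{Grz}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ts}[1]{[\![#1]\!]}
\newcommand{\all}{[\ast]}
\newcommand{\some}{\langle\ast\rangle}
\newcommand{\bbox}{\blacksquare}
\newcommand{\bdia}{\blacklozenge}
\newcommand{\same}{\mathsf{same}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\eq}{\mathsf{eq}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Persistence and Iterated Belief Expansion\\ in Subset Models}
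\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the subset models of Lehmann and Studer, an expansion by a formula strengthens a piece of evidence that is named after this formula. Such an expansion can destroy beliefs. We study the operator $\all$, which says that a formula holds after every finite sequence of expansions, including expansions by formulas that contain $\all$.

We show that this circular truth condition has exactly one solution, that $\all A$ is equivalent to a finite conjunction of its instances, and that the modal logic of $\all$ is Grzegorczyk's logic. Our main result is that satisfiability is 2NEXPTIME-complete, and NEXPTIME-complete if $\all$ does not occur inside update terms. The lower bounds hold for every constant specification. The upper bounds hold for those that are downward closed, based on valid formulas, and decidable in exponential time.
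\end{abstract}

\section{Introduction}

Justification logic records why an agent believes something: the formula $t:A$ says that the evidence $t$ supports $A$~\cite{Art01,AF19}. In a subset model~\cite{LS19}, a piece of evidence is a set of worlds, and it supports the formulas that hold throughout this set. Some worlds need not obey the laws of logic. Hence evidence for a formula need not be evidence for an equivalent one.

Kuznets and Studer~\cite{KS13} modelled belief expansion by letting the act of receiving a formula $C$ count as evidence, written $\up(C)$. Lehmann and Studer~\cite{LS20} carried this idea over to subset models. There an expansion by $C$ removes the worlds that falsify $C$ from the set denoted by $\up(C)$. Their motivation was that beliefs about one's own evidence should not always be retained. An agent who believes that she has not been told $P$ ought to give up this belief when she is told $P$. Their semantics achieves this, and so it raises the question:
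\begin{equation}\label{eq:question}
\text{which beliefs survive, whatever the agent is told?}
\end{equation}
The partial answer proposed in~\cite{LS20} is that first-order beliefs do. We will see that even a justification for an atomic proposition can be lost. To treat~\eqref{eq:question} in general, we add formulas $\all A$, meaning that $A$ holds after every finite sequence of expansions. The agent may then have beliefs about what will persist, and she may be told what will persist.

Experience with public announcements suggests two obstacles. The first is undecidability. It arises if announcements can be iterated~\cite{MM05}, and also, with several agents, if one can quantify over a single announcement~\cite{FD08}. The second is circularity. The quantifier of arbitrary public announcement logic~\cite{APAL} ranges only over quantifier-free formulas, since otherwise its truth condition would refer to itself. Van Ditmarsch, van der Hoek, and Kuijer~\cite{DHK16} lift this restriction by means of a proper class of auxiliary quantifiers. Decidable logics are known for other quantifiers, such as the one over all refinements of a model~\cite{RML}; see the survey~\cite{Dit23}.

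We show that neither obstacle arises for belief expansion in subset models, although $\all$ is both iterated and unrestricted. The reason is that no formula contains its own update term. The truth conditions have a unique solution (Theorem~\ref{t:unique}), and only finitely many sequences of expansions matter for a given formula (Theorem~\ref{t:finite}). Iterated expansion obeys two simple laws, and for suitable formulas with any prescribed acyclic pattern of dependencies it obeys no others (Theorem~\ref{t:laws}). The schematically valid principles of $\all$ are exactly the theorems of Grzegorczyk's logic (Theorem~\ref{t:grz}).

Our main result, Theorem~\ref{t:main}, determines the complexity of the logic and of question~\eqref{eq:question}:
\begin{center}
satisfiability is 2NEXPTIME-complete, and\\
persistence of a belief is co-2NEXPTIME-complete.
\end{center}
Both problems become exactly one exponential easier if $\all$ is kept out of update terms. The lower bounds hold for all constant specifications. For the upper bounds, the specification must be regular (Definition~\ref{d:cs}) and decidable in exponential time; the empty one qualifies. The heart of the lower bound is a way of using $\all$ to perform one particular expansion without writing down its formula. This yields a formula of length $O(n^2)$ whose truth set can grow $2^n-1$ times. In the language of~\cite{LS20}, the number of changes is at most linear.

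Some of our tools have relatives elsewhere. For linearly ordered dependencies, our laws present the free tree monoid of Ayyer, Schilling, Steinberg, and Thi\'ery~\cite{ASST15}. Collina and D'Andrea~\cite{CD15} obtain Kiselman's semigroup in a similar way from updates that overwrite their target. Algebraic laws of public announcements are studied by Yamada~\cite{Yam26}. The proof of Theorem~\ref{t:grz} uses the method of labelling finite frames, see~\cite{HL08,Wol25}. Our tiling argument follows the tradition of lower bounds for products of modal logics~\cite{Marx99,GJL15}.

Sections~\ref{s:syntax} and~\ref{s:semantics} define the logic. Section~\ref{s:iteration} analyzes sequences of expansions, and Section~\ref{s:decidability} derives the upper bounds. Section~\ref{s:basic} introduces a class of simple models and uses it for the two characterization theorems. The lower bounds follow in Section~\ref{s:hardness}. Section~\ref{s:self} shows that iteration becomes undecidable if expansions may mention the evidence that they change.

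\section{Syntax}\label{s:syntax}

We use countably many constants $c$, variables $x$, and atomic propositions $P$. Terms and formulas are given by
\begin{align*}
t &::= c \mid x \mid \up(A) \mid t\cdot_A t,\\
A &::= P \mid \lnot A \mid A\to A \mid t:A \mid [A]A \mid \all A.
\end{align*}
Constants, variables, and the \emph{update terms} $\up(A)$ are \emph{atomic}. The other Boolean connectives are abbreviations, where $\land$ and $\lor$ are defined without repeating their arguments. We write $\some A$ for $\lnot\all\lnot A$.

The \emph{length} $|A|$ is the number of nodes in the syntax tree of $A$. Arguments of update terms and subscripts of applications are counted in full, and there is no sharing of subexpressions.

The letters $\sigma,\tau$ denote finite sequences of formulas, and $\epsilon$ is the empty sequence. For $\tau=C_1\ldots C_k$, we put $[\tau]A:=[C_1]\ldots[C_k]A$. If $\Gamma$ is a set of formulas, then $\tau|\Gamma$ results from $\tau$ by deleting all entries outside $\Gamma$.

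\begin{definition}[Dependencies]
Let $U(A)$ be the set of formulas $C$ such that $\up(C)$ occurs anywhere in $A$. A formula is \emph{basic} if $\all$ occurs nowhere in it. A formula $A$ is \emph{predicative} if all members of $U(A)$ are basic.

If $A$ is basic, then $\dep(A)$ is the set of those $C$ for which $\up(C)$ has an occurrence in $A$ that is not inside another update term. If $A$ is not basic, then $\dep(A):=U(A)$.
\end{definition}

The basic formulas form the language of~\cite{LS20}. We call a set $\Gamma$ \emph{closed} if $U(C)\subseteq\Gamma$ for all $C\in\Gamma$. The set $U(A)$ is closed, it has at most $|A|$ members, and they are all shorter than $A$. In particular, $A\notin U(A)$.

\begin{definition}[Components]
The only component of $\lnot B$, of $\all B$, and of $t:B$ for atomic $t$ is $B$. The components of $B\to C$ and of $[B]C$ are $B$ and $C$. The components of $s\cdot_B t:C$ are $s:(B\to C)$ and $t:B$.
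\end{definition}

If $B$ is a component of $A$, then $|B|<|A|$, $U(B)\subseteq U(A)$, and $\dep(B)\subseteq\dep(A)$.

\section{Semantics}\label{s:semantics}

\begin{definition}[Subset Model]
A \emph{model} $\M=(W,W_0,V_1,V_0,E)$ consists of a set $W$ of worlds, a non-empty set $W_0\subseteq W$ of \emph{normal} worlds, and three functions:
\begin{itemize}
\item $V_1$ gives each formula a value in $\{0,1\}$ at each non-normal world;
\item $V_0$ gives each atomic proposition a value in $\{0,1\}$ at each normal world;
\item $E$ gives each atomic term $t$ a set $E(\omega,t)\subseteq W$ at each normal world $\omega$.
\end{itemize}
\end{definition}

In~\cite{LS20}, the function $E$ is also defined for compound terms and at non-normal worlds. The truth conditions never consult these values. Setting them to $\emptyset$ turns our models into models in the sense of that paper.

We want to assign to every model $\M$ and every formula $A$ a truth set $\ts{A}_\M\subseteq W$ and an expanded model $\M^A$. We write $\M,\omega\Vdash A$ for $\omega\in\ts{A}_\M$, and $\M^\tau$ for the result of expanding by the entries of $\tau$ from left to right. At a non-normal world, $\M,\omega\Vdash A$ iff $V_1(\omega,A)=1$. At a normal world we require:
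\begin{enumerate}
\item[(S1)] $\M,\omega\Vdash P$ iff $V_0(\omega,P)=1$, and $\lnot$ and $\to$ are classical;
\item[(S2)] $\M,\omega\Vdash t:A$ iff $E(\omega,t)\subseteq\ts{A}_\M$, for atomic $t$;
\item[(S3)] $\M,\omega\Vdash s\cdot_B t:A$ iff $\M,\omega\Vdash s:(B\to A)$ and $\M,\omega\Vdash t:B$;
\item[(S4)] $\M,\omega\Vdash[C]A$ iff $\M^C,\omega\Vdash A$;
\item[(S5)] $\M,\omega\Vdash\all A$ iff $\M^\tau,\omega\Vdash A$ for every sequence $\tau$.
\end{enumerate}
For the expanded model we require:
\begin{enumerate}
\item[(S6)] $\M^C$ is like $\M$, except that each set $E(\omega,\up(C))$ is replaced by its intersection with $\ts{C}_{\M^C}$.
\end{enumerate}
All conditions but (S5) are taken from~\cite{LS20}. As there, an expansion need not be truthful. Note that both (S5) and (S6) are circular.

To solve these conditions, we first modify them. In (S5), we let $\tau$ range only over sequences from $U(A)$, and in (S6) we use $\ts{C}_\M$. The modified conditions define $\ts{A}_\M$ and $\M^A$ by recursion on $|A|$, for all models at once. From now on, our notation refers to this definition.

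We write $\M\sim_\Gamma\N$ if the two models differ at most in the values of $E$ for terms $\up(C)$ with $C\notin\Gamma$.

\begin{lemma}[Locality]\label{l:local}
Let $\M\sim_\Gamma\N$.
\begin{enumerate}
\item If $\dep(A)\subseteq\Gamma$, then $\ts{A}_\M=\ts{A}_\N$ and $\M^A\sim_\Gamma\N^A$.
\item If $\Gamma$ is closed, then $\M^\tau\sim_\Gamma\N^{\tau|\Gamma}\sim_\Gamma\N^\tau$ for every $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the first claim by induction on $|A|$. Its second half follows from its first half, and only normal worlds need attention. If $A$ is $t:B$ with $t$ atomic, then the models agree on $t$, because $t=\up(C)$ implies $C\in\dep(A)$. So the I.H.\ for $B$ suffices. If $A$ is $[C]B$, then $\M^C\sim_\Gamma\N^C$ by the I.H.\ for $C$, and we apply the I.H.\ for $B$. If $A$ is $\all B$, then $U(B)\subseteq\Gamma$. Every $C\in U(B)$ is shorter than $A$ and has $\dep(C)\subseteq\Gamma$. Hence $\M^\tau\sim_\Gamma\N^\tau$ for all $\tau$ from $U(B)$, and again we apply the I.H.\ for $B$. The remaining cases follow directly from the I.H.\ for the components.

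For the second claim, observe that expanding both models by some $C\in\Gamma$ preserves $\sim_\Gamma$, whereas an expansion by $C\notin\Gamma$ does not change the $\sim_\Gamma$-class of a model.
\end{proof}

\begin{theorem}\label{t:unique}
The truth sets and expanded models just defined are the only ones that agree with $V_1$ at non-normal worlds and satisfy \textup{(S1)--(S6)}.
\end{theorem}
\begin{proof}
Since $C\notin U(C)$, we have $\M^C\sim_{U(C)}\M$ and thus $\ts{C}_{\M^C}=\ts{C}_\M$. This gives (S6). By Lemma~\ref{l:local}, $A$ has the same truth set after $\tau$ and after $\tau|U(A)$. This gives (S5).

Now take any solution. We show by induction on $|A|$ that, in all models, it agrees with ours on the truth set of $A$ and on the expansion by $A$. For truth sets, only the case $A=\all B$ is not immediate. Let $\N$ be the model that the given solution obtains from $\M$ by a sequence $\tau$. The steps of $\tau$ outside $U(B)$ do not change the $\sim_{U(B)}$-class. By the I.H., the other steps are expansions in our sense. So Lemma~\ref{l:local} yields $\N\sim_{U(B)}\M^{\tau|U(B)}$. By the I.H.\ and the same lemma, the given solution evaluates $B$ in $\N$ as we do in $\M^{\tau|U(B)}$. Hence the solutions agree on $\all B$.

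Finally, let $\N$ be the expansion of $\M$ by $A$ in the given solution. Then $\N\sim_{U(A)}\M$, so $\ts{A}_\N=\ts{A}_\M$. Now (S6) yields $\N=\M^A$.
\end{proof}

Let $E^\tau$ be the evidence function of $\M^\tau$. It agrees with $E$ on constants and variables, and
\begin{equation}\label{eq:E}
E^\tau(\omega,\up(C))=E(\omega,\up(C))\cap\bigcap\{\ts{C}_{\M^\sigma}\mid \sigma C\text{ is a prefix of }\tau\}.
\end{equation}
A formula is \emph{valid} if it holds at all normal worlds of all models.

\begin{definition}[Constant Specification]\label{d:cs}
A \emph{constant specification} $\CS$ is a set of pairs $(c,B)$ of a constant and a formula. A \emph{$\CS$-model} is a model in which $c:B$ holds at all normal worlds whenever $(c,B)\in\CS$. A formula $A$ is \emph{$\CS$-satisfiable} if it holds at a normal world of some $\CS$-model. It is \emph{$\CS$-persistent} if $A\land\lnot\all A$ is not $\CS$-satisfiable.

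We call $\CS$ \emph{regular} if, for each $(c,B)\in\CS$, the formula $B$ is valid or has the form $[\tau]c':B'$ with $(c',B')\in\CS$.
\end{definition}

\begin{lemma}\label{l:cs}
Let $\CS$ be regular. Then $\M$ is a $\CS$-model iff
\begin{equation}\label{eq:cs}
V_1(\upsilon,B)=1\quad\text{for all $(c,B)\in\CS$, $\omega\in W_0$, and $\upsilon\in E(\omega,c)\setminus W_0$.}
\end{equation}
In particular, expansions of $\CS$-models are $\CS$-models.
\end{lemma}
\begin{proof}
Condition~\eqref{eq:cs} is necessary, and expansions preserve it. For sufficiency, let $(c,B)\in\CS$. We show by induction on $|B|$ that $c:B$ holds at the normal worlds of all models with~\eqref{eq:cs}. The formula $B$ holds at these worlds, either by validity or by the I.H.\ for $(c',B')$ in $\M^\tau$. The non-normal members of $E(\omega,c)$ are covered by~\eqref{eq:cs}.
\end{proof}

\begin{remark}\label{r:pers}
Two statements about persistence in~\cite{LS20} need correction. Take two worlds, both normal. Let $P$ hold at just one of them and $Q$ at both. Let constants denote $\emptyset$ and let all other atomic terms denote $W$. Then $B:=\lnot\up(P):P$ holds everywhere, and after an expansion by $P$ it holds nowhere. Hence both
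\[
\up(P):B\qquad\text{and}\qquad x\cdot_B x:Q
\]
are true before this expansion and false after it. The first formula refutes the axiom $(\mathsf{Pers})$, which is $\up(C):B\to[C]\up(C):B$. The second shows that $t:A\to[C]t:A$ can fail for justification-free $A$. The proof of that implication in~\cite[Section~5]{LS20} overlooks that the subscript of an application may contain justifications.

The other axioms of~\cite{LS20} are valid by (S1)--(S6) and Lemma~\ref{l:local}. The largest constant specification in the sense of~\cite{LS20} that uses only those axioms is therefore regular. It is decidable in exponential time.
\end{remark}

\section{Iteration}\label{s:iteration}

\begin{definition}
Let $\equiv$ be the least equivalence relation on sequences that is compatible with concatenation and satisfies
\begin{align}
C\sigma C&\equiv C\sigma &&\text{if no entry of $\sigma$ is in $\dep(C)$,}\tag{$\mathsf{Abs}$}\\
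CD&\equiv DC &&\text{if $C\notin\dep(D)$ and $D\notin\dep(C)$.}\tag{$\mathsf{Com}$}
\end{align}
A sequence is \emph{reduced} if, between any two occurrences of a formula $C$, it has an entry from $\dep(C)$. Let $\Red(A)$ be the set of reduced sequences from $U(A)$.
\end{definition}

Prefixes of reduced sequences are reduced. By deleting entries according to $(\mathsf{Abs})$, any sequence can be turned into an equivalent reduced one in polynomial time.

\begin{lemma}\label{l:laws}
If $\sigma\equiv\tau$, then $\M^\sigma=\M^\tau$ for every model $\M$.
\end{lemma}
\begin{proof}
In the situation of $(\mathsf{Abs})$, we have $\M^{C\sigma}\sim_{\dep(C)}\M$. So the second expansion by $C$ intersects with $\ts{C}_\M$ once more, which changes nothing. In the situation of $(\mathsf{Com})$, neither expansion changes the truth set of the other formula.
\end{proof}

\begin{lemma}\label{l:count}
A reduced sequence with $n$ distinct entries has length at most $2^n-1$. A basic formula $C$ occurs at most $|C|$ times in a reduced sequence.
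\end{lemma}
\begin{proof}
Let $\nu(C)$ be the number of occurrences of $C$. Then
\[
\nu(C)\leq 1+\sum_{D\in\dep(C)}\nu(D).
\]
List the distinct entries as $C_1,\ldots,C_n$ in order of length. Induction gives $\nu(C_i)\leq 2^{i-1}$, and the first claim follows. If $C$ is basic, then the members of $\dep(C)$ are basic and have disjoint occurrences in $C$. Thus $1+\sum_{D\in\dep(C)}|D|\leq|C|$, and the second claim follows by induction on $|C|$.
\end{proof}

\begin{theorem}\label{t:finite}
Let $A$ be a formula of length $n$. For every $\tau$ there is $\tau'\in\Red(A)$ such that $[\tau]A\leftrightarrow[\tau']A$ is valid. Hence
\begin{equation}\label{eq:elim}
\all A\ \leftrightarrow\bigwedge_{\tau\in\Red(A)}[\tau]A
\end{equation}
is valid. The set $\Red(A)$ has at most $(n+1)^{2^n}$ members, and at most $(n+1)^{n^2}$ if $A$ is predicative.
\end{theorem}
\begin{proof}
Reduce $\tau|U(A)$ and use Lemmas~\ref{l:local} and~\ref{l:laws}. By Lemma~\ref{l:count}, the members of $\Red(A)$ have length at most $2^n$, and at most $n^2$ in the predicative case.
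\end{proof}

\begin{remark}\label{r:linear}
Along any sequence of expansions, the truth set of a basic formula $A$ changes at most $|A|$ times. Indeed, the steps that alter the model form a reduced sequence by Lemma~\ref{l:laws}. Only those in $\dep(A)$ can affect $A$, and there are at most $\sum_{D\in\dep(A)}|D|\leq|A|$ of them.
\end{remark}

\section{Decidability}\label{s:decidability}

Because of the non-normal worlds, we cannot apply~\eqref{eq:elim} in the scope of a term. So it does not provide a translation into the basic language. We construct small models directly instead.

\begin{theorem}\label{t:upper}
Let $\CS$ be regular and decidable in exponential time. Then $\CS$-satisfiability is in \textup{2NEXPTIME}. For predicative formulas it is in \textup{NEXPTIME}.
\end{theorem}
\begin{proof}
Let $n:=|A|$ and $r:=|\Red(A)|$. Let $\Sub(A)$ be the closure of $\{A\}\cup U(A)$ under components. It has at most $(n+1)2^n$ members, and each member $B$ satisfies $U(B)\subseteq U(A)$.

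Suppose that $A$ holds at a normal world $\omega_0$ of a $\CS$-model $\M$. Put $Y_0:=\{\omega_0\}$. We obtain $Y_{k+1}$ from $Y_k$ as follows. For every normal $\omega\in Y_k$, every $\tau\in\Red(A)$, and every $t:B\in\Sub(A)$ with $t$ atomic and $\M^\tau,\omega\not\Vdash t:B$, add one world from $E^\tau(\omega,t)\setminus\ts{B}_{\M^\tau}$. By Lemma~\ref{l:laws}, this provides witnesses for all sequences from $U(A)$. We have
\begin{equation}\label{eq:size}
|Y_n|\leq\bigl(1+r(n+1)2^n\bigr)^n.
\end{equation}
The \emph{level} of $\omega\in Y_n$ is the least $k$ with $\omega\in Y_k$. Let $\N$ have the worlds $Y_n$, with normality and valuations as in $\M$. At a normal world of level $k<n$, it interprets $t$ by $E(\omega,t)\cap Y_{k+1}$. At level $n$, it interprets $t$ by $\emptyset$. Then $\N$ inherits~\eqref{eq:cs}. We claim that
\[
\N^\tau,\omega\Vdash B\quad\text{iff}\quad\M^\tau,\omega\Vdash B
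\]
for all $B\in\Sub(A)$, all $\tau$ from $U(A)$, and all $\omega$ of level $k\leq n-|B|$. The proof is by induction on $|B|$. We may assume that $\omega$ is normal, and three cases need an argument.
\begin{enumerate}
\item $B$ is $t:B'$ with $t$ atomic. In $\N^\tau$, the term $t$ denotes $E^\tau(\omega,t)\cap Y_{k+1}$ at $\omega$. For $t=\up(C)$, this follows from~\eqref{eq:E} and the I.H.\ for $C$. Now use the I.H.\ for $B'$ and the choice of witnesses.
\item $B$ is $[C]B'$. If $C\in U(A)$, use the I.H.\ with $\tau C$. Otherwise $B\leftrightarrow B'$ is valid by Lemma~\ref{l:local}.
\item $B$ is $\all B'$. Use the I.H.\ with $\tau\sigma$ for all $\sigma$ from $U(B')$.
\end{enumerate}
In particular, $\N,\omega_0\Vdash A$.

The algorithm guesses a set of worlds within the bound~\eqref{eq:size} and a subset of normal worlds. It also guesses $V_0$ and $E$ for the propositions and atomic terms occurring in $A$, and $V_1$ on $\Sub(A)$. We complete these data to a model $\N$ by making all other propositions false, all other terms empty, and all other values of $V_1$ equal to~$1$. Thus~\eqref{eq:cs} only has to be checked on the guessed data.

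Next, the algorithm computes $\ts{B}_{\N^\tau}$ for all $B\in\Sub(A)$ and $\tau\in\Red(A)$ in order of increasing $|B|$. It follows the three cases above, using~\eqref{eq:E} in the first and~\eqref{eq:elim} in the third, and it reduces every concatenated sequence before looking it up. Only guessed data are consulted. The algorithm accepts if $A$ holds at some normal world. It is correct by the claim and Lemma~\ref{l:cs}.

Apart from the queries to $\CS$, the running time is polynomial in the input size and the bound~\eqref{eq:size}. By Theorem~\ref{t:finite}, this bound is doubly exponential in general and singly exponential for predicative $A$.
\end{proof}

\section{Basic Properties}\label{s:basic}

The models that we need in the next two sections use update terms as a memory.

\begin{definition}[Flag Model]
A \emph{flag model} is a model in which every world $\omega$ is normal, $E(\omega,c)=\emptyset$ for every constant $c$, and $E(\omega,\up(C))=\{\omega\}$ for every formula $C$.
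\end{definition}

A flag model is a $\CS$-model for every $\CS$. After a sequence $\tau$, the set $E^\tau(\omega,\up(C))$ is $\{\omega\}$ or $\emptyset$, and $\up(C):\bot$ tells us which. We put
\[
\rec(G):=\up(\lnot G):\bot
\]
and refer to an expansion by $\lnot G$ as \emph{recording} $G$. By~\eqref{eq:E}, the truth set of $\rec(G)$ is initially empty. Recording $G$ adds the current truth set of $G$ to it, and no other expansion changes it.

Suppose that we add worlds to a flag model, keeping the valuation and the evidence sets of the old worlds. Then truth at the old worlds is unaffected, after any sequence. This follows from~\eqref{eq:E} by induction on the length of formulas.

For a finite set $\Gamma$ of formulas, choose distinct variables $x_C,y_C$ for $C\in\Gamma$ and put
\[
S_\Gamma:=\bigwedge_{C\in\Gamma}\bigl(x_C:\up(C):\bot\ \land\ y_C:\lnot\up(C):\bot\bigr).
\]
A set $H$ of sequences is \emph{$(\M,\Gamma)$-invariant} if membership of $\tau$ in $H$ depends only on the $\sim_\Gamma$-class of $\M^\tau$. The next lemma says that one fixed belief can follow any invariant pattern.

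\begin{lemma}[Reading]\label{l:read}
Let $\M$ be a flag model, $\Gamma$ a finite set of formulas, $R$ a binary relation on a set $X$, and $x,z_1,\ldots,z_k$ distinct variables. For $v\in X$ and $1\leq i\leq k$, let $H_{v,i}$ be $(\M,\Gamma)$-invariant. Then there is a flag model $\N$ whose worlds include $X$ such that, for all $v\in X$, we have $E(v,x)=\{v'\mid vRv'\}$ and
\[
\N^\tau,v\Vdash z_i:\lnot S_\Gamma\quad\text{iff}\quad\tau\in H_{v,i}.
\]
\end{lemma}
\begin{proof}
Add to $\M$ the elements of $X$ as new worlds, and also a new world $e_q$ for each $\sim_\Gamma$-class $q$ of models $\M^\tau$. Such a class determines, and is determined by, the truth sets of the formulas $\up(C):\bot$ for $C\in\Gamma$. Let $E(e_q,x_C)$ be this truth set and let $E(e_q,y_C)$ be its complement among the worlds of $\M$. Then $\N^\tau,e_q\Vdash S_\Gamma$ iff $\M^\tau\in q$. Let $E(v,z_i)$ consist of the worlds $e_q$ where $q$ is the class of some $\M^\tau$ with $\tau\notin H_{v,i}$. Define $E(v,x)$ as required.
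\end{proof}

As a first application, we show that nothing beyond $(\mathsf{Abs})$ and $(\mathsf{Com})$ follows from the pattern of dependencies. This is so even if we only observe one justification for an atomic proposition.

\begin{theorem}\label{t:laws}
Let $d(i)\subseteq\{1,\ldots,i-1\}$ for $1\leq i\leq n$. There are distinct basic formulas $C_1,\ldots,C_n$ with $\dep(C_i)=\{C_j\mid j\in d(i)\}$ and a term $t$ such that the following are equivalent for every set $H$ of sequences from $\Gamma:=\{C_1,\ldots,C_n\}$:
\begin{enumerate}
\item $H$ is closed under $\equiv$;
\item there are a model $\N$ and a normal world $v$ such that, for all $\tau$ from $\Gamma$, we have $\tau\in H$ iff $\N,v\Vdash[\tau]t:P$.
\end{enumerate}
\end{theorem}
\begin{proof}
The second statement implies the first by Lemma~\ref{l:laws}. For the converse, define recursively
\[
\Gamma_i:=\{C_j\mid j\in d(i)\},\qquad C_i:=\lnot(P_i\land S_{\Gamma_i}),\qquad W_i:=\{i\}\times\prod_{j\in d(i)}\mathcal{P}(W_j).
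\]
Let $\M$ be a flag model on $W_1\cup\dots\cup W_n$ in which $P_i$ holds exactly on $W_i$. At the world $(i,(Y_j)_j)$, let the variables $x_{C_j}$ and $y_{C_j}$ of $S_{\Gamma_i}$ denote $Y_j$ and $W_j\setminus Y_j$. Write $X_i\subseteq W_i$ for the current truth set of $\up(C_i):\bot$. An expansion by $C_i$ adds the single world $(i,(X_j)_{j\in d(i)})$ to $X_i$.

In a reduced sequence, every step adds a new world. This follows by induction, since between two occurrences of $C_i$ some $X_j$ with $j\in d(i)$ has grown. So the final set $X_i$ is a chain under componentwise inclusion, with one element for each occurrence of $C_i$. If $(i,(Y_j)_j)$ is its $k$-th element, then exactly $|Y_j|$ occurrences of $C_j$ precede the $k$-th occurrence of $C_i$.

Let $\sigma$ and $\tau$ be reduced sequences from $\Gamma$ with $\M^\sigma=\M^\tau$. We have just seen that they contain each $C_i$ equally often and have the same restriction to $\{C_i,C_j\}$ whenever $j\in d(i)$. Now we use the standard projection argument from trace theory. The first entry of $\sigma$ commutes by $(\mathsf{Com})$ with everything that precedes its first occurrence in $\tau$. Move it to the front, remove it from both sequences, and repeat. This gives $\sigma\equiv\tau$.

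Since $\Gamma$ is closed, it follows that $\{\tau\mid \tau|\Gamma\in H\}$ is $(\M,\Gamma)$-invariant whenever $H$ is closed under $\equiv$. Apply Lemma~\ref{l:read} to this set with $X=\{v\}$ and $R=\emptyset$, and take $t:=x\cdot_{\lnot S_\Gamma}z_1$.
\end{proof}

An \emph{instance} of a modal formula is obtained by substituting formulas of our language for its letters and $\all$ for $\Box$. Grzegorczyk's logic $\Grz$ is $\mathsf{S4}$ together with $\Box(\Box(p\to\Box p)\to p)\to p$. Its theorems hold on all finite partial orders, and each non-theorem fails at the root of a finite reflexive and transitive tree~\cite{CZ97}.

\begin{theorem}\label{t:grz}
All instances of a modal formula $\varphi$ are valid iff $\varphi$ is a theorem of $\Grz$.
\end{theorem}
\begin{proof}
Let $A$ be an instance of a theorem of $\Grz$, and let $\omega$ be a normal world of $\M$. By Section~\ref{s:iteration}, the models $\M^\tau$ fall into finitely many $\sim_{U(A)}$-classes. By Lemma~\ref{l:local}, expansions act on these classes, and the instances of the subformulas of $\varphi$ have a well-defined truth value at $\omega$ in each class. Reachability between classes is a partial order, since evidence sets only shrink. The operator $\all$ is the box of this order. Hence $\M,\omega\Vdash A$.

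Conversely, let $\varphi$ fail at the root of a finite tree. Order the children of each node by age. Take a flag model with one world, at which all atomic propositions are true. Put $R_a:=\top$ for the root $a$. For any other node $a$, with parent $a'$, choose a proposition $P_a$ of its own and put
\[
G_a:=P_a\land R_{a'}\land\bigwedge\{\lnot R_b\mid b\text{ is an elder sibling of }a\},\qquad R_a:=\rec(G_a).
\]
Call $a$ \emph{marked} if $R_a$ is true. We define a node $\pi(\tau)$ from the marks after $\tau$: start at the root and move to the youngest marked child for as long as there is one.

Marks are permanent, and once a node is marked, no younger sibling can become marked. Hence $\pi(\tau)\leq\pi(\tau\sigma)$. Next, let $a$ be a child of $\pi(\tau)$. Then $G_a$ is true after $\tau$. Moreover, no child of $a$ is marked, because $a$ is not. So recording $G_a$ moves $\pi$ to $a$. Therefore the nodes $\pi(\tau\sigma)$ are exactly the nodes $\geq\pi(\tau)$.

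For each letter $p$, some Boolean combination of the $R_a$ holds after $\tau$ iff $p$ holds at $\pi(\tau)$. Substitute it for $p$. By induction, the instance of any modal formula holds after $\tau$ iff that formula holds at $\pi(\tau)$. As $\pi(\epsilon)$ is the root, the instance of $\varphi$ is false.
\end{proof}

\section{Hardness}\label{s:hardness}

We first build a short formula that counts exponentially many expansions. Recording some of the ticks gives a binary tree of exponential height. We then show that beliefs can describe arbitrary valuations on this tree, which suffices to encode a tiling problem.

\begin{definition}[Clock]
Fix a variable $y$. A \emph{clock of length $h$} consists of a formula $F$ and a sequence $Z_1\ldots Z_h$, both without $y$, and a flag model $\M$ with $W=\{0,\ldots,h\}$ and $E(k,y)=\{k+1\}\cap W$ such that
\begin{enumerate}
\item after $Z_1\ldots Z_k$, the truth set of $F$ is $\{0,\ldots,k\}$, for $0\leq k\leq h$;
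\item $\ts{F}_{\M^\tau}\subseteq\ts{F}_{\M^{\tau\sigma}}$ for all sequences $\tau$ and $\sigma$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:clock}
For every $h$ there is a clock of length $h$ whose formula is basic and has length $O(h)$. For every $n\geq1$ there is a clock of length $2^n-1$ whose formula has length $O(n^2)$. These formulas can be computed in time polynomial in $h$ and $n$, respectively.
\end{lemma}
\begin{proof}
For the first claim, let $Q_k$ hold exactly at the world $k$. Take $F:=Q_0\lor\bigvee_{k=1}^h\rec(Q_k)$ and $Z_k:=\lnot Q_k$.

For the second claim, write the worlds $w<2^n$ as numerals with $n$ bits, most significant bit first. Let $w_{[i]}$ be the number given by the first $i$ bits, with $w_{[0]}=0$. Let $Q_i$ hold at $w$ iff the $i$-th bit of $w$ is $0$, and let $P_1,\ldots,P_n$ hold everywhere. Put
\[
K_i:=\rec(P_i)\quad(1\leq i\leq n),\qquad O_i:=\bigwedge_{1\leq j<i}\lnot K_j\quad(1\leq i\leq n+1).
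\]
The formula $K_i$ is false everywhere until $P_i$ is recorded, and true everywhere from then on. Define $F_0:=\top$ and, for $1\leq i\leq n$,
\begin{align*}
G_i&:=F_{i-1}\land\bigl(O_{n+1}\lor(K_i\land Q_i)\bigr),\\
F_i&:=[\lnot P_i]\some\bigl(O_i\land\rec(G_i)\bigr).
\end{align*}
The definition of $F_i$ uses $F_{i-1}$ only once, so $|F_n|=O(n^2)$. The quantifier in $F_i$ stands in for the operator $[\lnot G_i]$, which would double the length. We claim that, after any sequence that leaves $O_i$ true,
\begin{equation}\label{eq:clock}
F_i\ \leftrightarrow\ \rec(G_i)\lor(Q_i\land F_{i-1})\quad\text{holds at all worlds.}
\end{equation}

We use induction on $i$. By the I.H., as long as $O_i$ is true, the truth set of $F_{i-1}$ is determined by those of $\rec(G_1),\ldots,\rec(G_{i-1})$. Let $O_i$ be true in $\N=\M^\tau$. Record $P_i$, and then perform any sequence $\sigma$ at whose end $O_i$ is still true. Throughout $\sigma$, the formula $K_i$ is true, whereas $O_{n+1}$ and $K_1,\ldots,K_{i-1}$ are false. So $G_1,\ldots,G_{i-1}$ are false everywhere, and recording them has no effect. Consequently, $F_{i-1}$ keeps the truth set it has in $\N$, and $G_i$ has the truth set $\ts{Q_i\land F_{i-1}}_\N$ throughout $\sigma$. The final truth set of $\rec(G_i)$ is therefore contained in
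\[
\ts{\rec(G_i)}_\N\cup\ts{Q_i\land F_{i-1}}_\N,
\]
with equality for $\sigma=\lnot G_i$. This proves~\eqref{eq:clock}.

Take $F:=F_n\lor\lnot O_{n+1}$. While $O_{n+1}$ is true, \eqref{eq:clock} expresses $F$ as a monotone combination of the $Q_i$ and the $\rec(G_i)$. Afterwards, $F$ holds everywhere. Hence the truth set of $F$ never shrinks.

It remains to find the sequence. Let $\zeta_0:=\epsilon$. Obtain $\zeta_i$ from $\zeta_{i-1}$ by inserting $\lnot G_i$ before every entry and at the end. Then $\zeta_i$ has length $2^i-1$. Along $\zeta_i$, the formula $O_{n+1}$ is true, so $G_i$ is equivalent to $F_{i-1}$. We show by induction on $i$ that, after $k$ entries of $\zeta_i$, the truth set of $F_i$ is $\{w\mid w_{[i]}\leq k\}$. This is clear for $i=0$. For $i>0$, the inserted entries do not affect $F_{i-1}$, because $\lnot G_i\notin U(F_{i-1})$. So after $2k$ entries of $\zeta_i$,
\[
\ts{F_{i-1}}=\{w\mid w_{[i-1]}\leq k\}\qquad\text{and}\qquad\ts{\rec(G_i)}=\{w\mid w_{[i-1]}<k\}.
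\]
By~\eqref{eq:clock}, we get $\ts{F_i}=\{w\mid w_{[i]}\leq 2k\}$. The next entry records $G_i$, and then
\[
\ts{F_i}=\{w\mid w_{[i-1]}\leq k\}=\{w\mid w_{[i]}\leq 2k+1\}.
\]
Thus $\zeta_n$ is the required sequence.
\end{proof}

Fix a clock of length $h$. Let $\mathbb{T}_h$ be the set of binary strings of length at most $h$, with the prefix order $\preceq$. Put
\[
T:=F\land y:\lnot F\qquad\text{and}\qquad\Gamma:=U(\rec(T)).
\]
If the truth set of $F$ is $\{0,\ldots,k\}$, then that of $T$ is $\{k\}$. To each $s\in\mathbb{T}_h$ we assign a sequence $\theta_s$ by
\[
\theta_\epsilon:=\epsilon,\qquad\theta_{s0}:=\theta_s\,Z_{|s|+1},\qquad\theta_{s1}:=\theta_s\,(\lnot T)\,Z_{|s|+1}.
\]
We say that $\tau$ \emph{has type} $s$ if $\M^\tau\sim_\Gamma\M^{\theta_s}$.

\begin{lemma}\label{l:tree}
Every sequence has at most one type, and the one-element sequence $\lnot T$ has none. If $\tau$ has type $s$, then the types of the sequences $\tau\sigma$ are exactly the $s'\in\mathbb{T}_h$ with $s\preceq s'$.
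\end{lemma}
\begin{proof}
The formula $\lnot T$ contains $y$, so it is neither in $U(F)$ nor one of the $Z_k$. By Lemma~\ref{l:local}, after a sequence of type $s=s_0\ldots s_{k-1}$ we therefore have
\[
\ts{F}=\{0,\ldots,k\}\qquad\text{and}\qquad\ts{\rec(T)}=\{j<k\mid s_j=1\}.
\]
These sets determine $s$. After the sequence $\lnot T$, both sets are $\{0\}$, which fits no type.

Let $\tau$ have type $s$. If $s\preceq s'$, then $\theta_{s'}=\theta_s\sigma$ for some $\sigma$. Since $\Gamma$ is closed, $\tau\sigma$ has type $s'$. Conversely, let $\tau\sigma$ have type $s'$. Throughout $\sigma$, the formula $F$ holds at $0,\ldots,k$. So $|s'|\geq k$, and $T$ stays false at all $j<k$. Hence $\rec(T)$ does not change at these worlds, which gives $s\preceq s'$.
\end{proof}

We pass through an auxiliary bimodal language with boxes $\Box,\bbox$ and diamonds $\Diamond,\bdia$. A \emph{product model} consists of a set $X$ with a binary relation $R$, a preordered set of \emph{states}, and a valuation on the pairs $(v,s)$ of an element of $X$ and a state. The formula $\Box\psi$ holds at $(v,s)$ iff $\psi$ holds at all $(v',s)$ with $vRv'$. The formula $\bbox\psi$ holds at $(v,s)$ iff $\psi$ holds at all $(v,s')$ with $s\leq s'$.

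A term is not a modal box, since $x:A$ may fail merely because of a non-normal world. However, expansions do not change what is true at such worlds. If $x:A$ holds after \emph{some} sequence, then they are never responsible for its failure. The next proof rests on this observation.

\begin{lemma}[Simulation]\label{l:sim}
From the formula $F$ of a clock of length $h$ and a bimodal formula $\varphi$, one can compute in polynomial time a formula $\Phi$ with the following properties.
\begin{enumerate}
\item If $\Phi$ holds at a normal world of some model, then $\varphi$ is satisfiable in a product model.
\item If $\varphi$ holds at a pair $(v_0,\epsilon)$ of a product model with states $\mathbb{T}_h$, then $\Phi\land\some\lnot\Phi$ holds at a world of some flag model.
\item If $F$ is basic, then $\Phi$ is predicative.
\end{enumerate}
\end{lemma}
\begin{proof}
Take distinct variables $x$, $z$, and $z_p$ for the letters $p$ of $\varphi$. Put $g:=z:\lnot S_\Gamma$. Let the translation $\circ$ commute with $\lnot$ and $\to$, and let
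\[
p^\circ:=z_p:\lnot S_\Gamma,\qquad(\Box\psi)^\circ:=x:(g\to\psi^\circ),\qquad(\bbox\psi)^\circ:=\all(g\to\psi^\circ).
\]
Let $\delta$ be the $\Box$-depth of $\varphi$. With $\Box\psi$ ranging over the subformulas of $\varphi$ of this shape, define
\begin{align*}
\Psi_0&:=\all\bigl((g\to x:g)\land(\lnot g\to x:\lnot g)\bigr)\land\bigwedge_{\Box\psi}\some(\Box\psi)^\circ,\\
\Psi_{k+1}&:=x:\Psi_k,\\
\Phi&:=g\land\varphi^\circ\land\Psi_0\land\dots\land\Psi_\delta.
\end{align*}
We have $|S_\Gamma|=O(|F|^2)$. The time bound and the third property are clear.

For the first property, let $\N,\omega_0\Vdash\Phi$ with $\omega_0$ normal. Take $X:=W_0$, and let $\omega R\upsilon$ iff $\upsilon\in E(\omega,x)$. The states are the sequences $\tau$ with $\N^\tau,\omega_0\Vdash g$, ordered by the prefix relation. They include $\epsilon$. Let $p$ hold at $(\omega,\tau)$ iff $\N^\tau,\omega\Vdash p^\circ$.

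In $\N$, the formula $\Psi_0$ holds at all worlds within $\delta$ steps of $R$ from $\omega_0$. By its first conjunct, $g$ holds at such a world after $\tau$ iff $\tau$ is a state. Let $\psi$ be a subformula of $\varphi$ of $\Box$-depth $k$, let $\omega$ be within $\delta-k$ steps from $\omega_0$, and let $\tau$ be a state. We show by induction that $\psi$ holds at $(\omega,\tau)$ iff $\N^\tau,\omega\Vdash\psi^\circ$. Letters and Boolean connectives are immediate, and the case of $\bbox$ follows from our description of $g$. Let $\psi=\Box\chi$. By $\Psi_0$, the formula $x:(g\to\chi^\circ)$ holds at $\omega$ after some sequence. Hence all non-normal members of $E(\omega,x)$ satisfy $g\to\chi^\circ$, after every sequence. The normal members satisfy $g$ after $\tau$. So $\N^\tau,\omega\Vdash\psi^\circ$ iff all $R$-successors of $\omega$ satisfy $\chi^\circ$ after $\tau$, and the I.H.\ applies. Thus $\varphi$ holds at $(\omega_0,\epsilon)$.

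For the second property, apply Lemma~\ref{l:read} to the model of the clock, the set $\Gamma$, and the given $(X,R)$. We obtain a flag model $\N$ such that, for all $v\in X$,
\begin{itemize}
\item $\N^\tau,v\Vdash g$ iff $\tau$ has a type;
\item $\N^\tau,v\Vdash p^\circ$ iff $\tau$ has a type $s$ such that $p$ holds at $(v,s)$.
\end{itemize}
By Lemma~\ref{l:tree} and induction on $\psi$, if $\tau$ has type $s$, then $\N^\tau,v\Vdash\psi^\circ$ iff $\psi$ holds at $(v,s)$. Hence $\N,v_0\Vdash g\land\varphi^\circ$. The truth value of $g$ does not depend on $v\in X$, which gives the first conjunct of $\Psi_0$ on $X$. After $\lnot T$, the formula $g$ is false on $X$. This gives the other conjuncts of $\Psi_0$ on $X$, and it also gives $\some\lnot\Phi$. As $E(v,x)\subseteq X$ for $v\in X$, all $\Psi_k$ hold at $v_0$.
\end{proof}

A \emph{tiling instance} consists of a finite set $\Delta$ of tiles, relations $\rho_1,\rho_2\subseteq\Delta^2$, a tile $d_0$, and a number $n\geq1$. Put $m:=2^n$. A \emph{solution} is a map $f\colon\{0,\ldots,2^m-1\}^2\to\Delta$ with $f(0,0)=d_0$ such that
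\[
(f(k,l),f(k+1,l))\in\rho_1\qquad\text{and}\qquad(f(k,l),f(k,l+1))\in\rho_2
\]
whenever these values are defined. Solvability is 2NEXPTIME-hard if $n$ is given in unary, and NEXPTIME-hard if $m$ is given in unary. Both facts come from the standard encoding of Turing machines by tiles~\cite{vEB97}: rows are configurations, the corner tile forces the first row, and the side of the square may be any sufficiently large bound on the running time.

\begin{lemma}\label{l:tiling}
From a tiling instance one can compute, in time polynomial in $|\Delta|$ and $n$, a bimodal formula $\varphi$ with the following properties. If $\varphi$ is satisfiable in a product model, then the instance is solvable. If it is solvable and $h\geq2m+n$, then $\varphi$ holds at a pair $(v_0,\epsilon)$ of a product model with states $\mathbb{T}_h$.
\end{lemma}
\begin{proof}
We use letters $\ell,a_1,a_2,b_1,b_2$ and $p_d$ for $d\in\Delta$. Two further blocks of $n$ letters code numbers $I,J<m$. Comparisons of $I$ and $J$, and the statement $J=I\oplus1$ with addition modulo $m$, are Boolean formulas of polynomial length. For $r\in\{1,2\}$, put
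\begin{align*}
\same_r&:=\Box(a_r\leftrightarrow b_r),\\
\nxt_r&:=\bdia\Box\bigl((I<J\to a_r\land\lnot b_r)\land(I=J\to\lnot a_r\land b_r)\\
&\hspace{5em}\land(I>J\to(a_r\leftrightarrow b_r))\bigr).
\end{align*}
Further, put $\eq:=\same_1\land\same_2$ and $\step_r:=\nxt_r\land\same_{3-r}$. Let $\varphi$ be the conjunction of the following formulas, for both values of $r$:
\begin{enumerate}
\item[(T1)] $\Box(\bbox p_d\lor\bbox\lnot p_d)$ for each $d$, and $\Box\Box(\bbox p\lor\bbox\lnot p)$ where $p$ is $a_r$ or a letter of $I$;
\item[(T2)] $\bbox(\lambda\to\Box\lambda\land\Box\Box\lambda)$ where $\lambda$ is $\ell$, a letter of $J$, or the negation of one of these;
\item[(T3)] $\Box\bbox\Diamond(I=J)$ and $\Box\Box\bbox(\ell\to\bdia(J=I\oplus1))$;
\item[(T4)] $\Box\bbox\bigl(\Box(I=J\to a_r)\lor\Box(I=J\to\lnot a_r)\bigr)$;
\item[(T5)] $\Box\Box\bbox(\ell\to\bbox b_r\lor\bbox\lnot b_r)$ and\\ $\bbox\bigl(\Box\Box(I=J\to b_r)\lor\Box\Box(I=J\to\lnot b_r)\bigr)$;
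\item[(T6)] $\Box(\text{exactly one $p_d$ holds})$ and $\Diamond\bigl(p_{d_0}\land\Box(\lnot a_1\land\lnot a_2)\land\bdia(\ell\land\eq)\bigr)$;
\item[(T7)] $\bbox(\ell\to\Diamond\eq)$ and $\Box\bigl(\Diamond\lnot a_r\to\bdia(\ell\land\step_r)\bigr)$;
\item[(T8)] $\bbox\Bigl(\ell\to\bigvee_{d\in\Delta}\Box\bigl((\eq\to p_d)\land\bigwedge_{r=1,2}(\step_r\to\bigvee_{(e,d)\in\rho_r}p_e)\bigr)\Bigr)$.
\end{enumerate}

Suppose that $\varphi$ holds at $(v_0,s_0)$. We only consider states $\geq s_0$. Call the successors of $v_0$ \emph{cells}, and call the successors of a cell its \emph{digits}. By (T1) and (T6), each cell carries a unique tile. Each digit has a value of $I$, its \emph{index}, and values of $a_1,a_2$. None of these depends on the state. By (T2), each state has values of $J$ and $\ell$ that are the same at $v_0$, at all cells, and at all digits. A state with $\ell$ is called a \emph{location}. By (T6), there are a cell and a location.

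By the first part of (T3), every value of $J$ is the index of a digit of every cell. By the second part, the values of $J$ above any location are therefore closed under $\oplus1$. So all numbers below $m$ occur as values of $J$ above each location, and as indices of digits of each cell.

By (T4), digits of one cell that have the same index agree on $a_r$. Reading this value at index $k$ as the bit of weight $2^k$, we assign to each cell $v$ an address $(a_1(v),a_2(v))$ with coordinates below $2^m$.

Now let $s$ be a location. By the first part of (T5), the value of $b_r$ at a digit is constant above $s$. Given $k<m$, apply the second part at a state above $s$ with $J=k$. It shows that all digits of index $k$, of all cells, agree on $b_r$ at $s$. So $s$ has an address $(b_1(s),b_2(s))$ as well.

For a cell $v$ and a location $s$, the formula $\same_r$ holds at $(v,s)$ iff $b_r(s)=a_r(v)$. The formula $\nxt_r$ holds there iff $b_r(s)=a_r(v)+1$, as $J$ selects the position where the carry stops. By (T6), the pair $(0,0)$ is the address of a location and of a cell with tile $d_0$. By (T7) and induction, every point of the square is the address of a location and of a cell. By (T8), cells with the same address carry the same tile, and neighbouring tiles respect $\rho_1$ and $\rho_2$. This is a solution.

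Conversely, let $f$ be a solution. Give $v_0$ one cell for each point of the square, and give each cell one digit for each index. Let the $p_d$ describe $f$, and let the $a_r$ describe the coordinates of the cell. Pad each $s\in\mathbb{T}_h$ with zeros to length $h$. Read its first $m$ bits as $b_1(s)$, the next $m$ bits as $b_2(s)$, and the next $n$ bits as the value of $J$. Let $\ell$ hold iff $s$, before padding, has length $2m$. At a digit of index $k$ and the state $s$, let $b_r$ hold iff the bit of weight $2^k$ in $b_r(s)$ is~$1$. Then (T1)--(T5) hold at $(v_0,\epsilon)$ by construction. Hence $\same_r$ and $\nxt_r$ have the meaning described above. Since every point is the address of a cell and of a location, and $f$ is a solution, (T6)--(T8) hold as well.
\end{proof}

\begin{theorem}[Complexity]\label{t:main}
Let $\CS$ be regular and decidable in exponential time.
\begin{enumerate}
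\item $\CS$-satisfiability is \textup{2NEXPTIME}-complete. For predicative formulas it is \textup{NEXPTIME}-complete.
\item $\CS$-persistence of formulas $t:A$ is \textup{co-2NEXPTIME}-complete. For predicative formulas $t:A$ it is \textup{co-NEXPTIME}-complete.
\end{enumerate}
The lower bounds hold for every constant specification.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{t:upper}. For the lower bounds, take a tiling instance and the formula $\varphi$ of Lemma~\ref{l:tiling}. Put $h:=2^{n+2}-1$, so that $h\geq 2m+n$. If $n$ is given in unary, use the second clock of Lemma~\ref{l:clock}. If $m$ is given in unary, use the first. In both cases Lemma~\ref{l:sim} yields a formula $\Phi$ in polynomial time, and in the latter case $\Phi$ is predicative.

If the instance is solvable, then $\Phi\land\some\lnot\Phi$ holds at a world $v_0$ of a flag model. So $\Phi$ is $\CS$-satisfiable. Add a world at which $x$ denotes $\{v_0\}$. This world shows that $x:\Phi$ is not $\CS$-persistent.

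If the instance is not solvable, then $\Phi$ is false at all normal worlds of all models. In that case $x:\Phi$ holds at a normal world $\omega$ iff $E(\omega,x)$ consists of non-normal worlds satisfying $\Phi$. No expansion affects this condition, so $x:\Phi$ is $\CS$-persistent.
\end{proof}

\section{Self-Reference}\label{s:self}

Decidability rests on the fact that an expansion cannot mention the evidence it changes. Two fixed exceptions are enough to lose it, in analogy with the theorem of Miller and Moss~\cite{MM05}.

For $r\in\{1,2\}$, let $\alpha_r$ be the operation on models that intersects each set $E(\omega,x_r)$ with the current truth set of $\lnot x_r:\bot$. Consider the language whose only terms are variables and whose only dynamic operators are $[\alpha_1]$, $[\alpha_2]$, and $[\alpha^*]$. The last one quantifies over all finite sequences of the two operations.

\begin{theorem}
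For this language, satisfiability at normal worlds is undecidable.
\end{theorem}
\begin{proof}
It is undecidable whether $\mathbb{N}^2$ can be tiled in accordance with given $\Delta,\rho_1,\rho_2$~\cite{Ber66}. Put
\[
S:=\bigwedge_{r=1,2}\bigl(y_r:x_r:\bot\ \land\ y_r':\lnot x_r:\bot\bigr)\qquad\text{and}\qquad A_d:=z_d:\lnot S,
\]
and consider the formula
\[
[\alpha^*]\Bigl((\text{exactly one $A_d$ holds})\land\bigwedge_{r,d}\bigl(A_d\to[\alpha_r]\bigvee_{(d,e)\in\rho_r}A_e\bigr)\Bigr).
\]
The two operations commute, since each reads and changes only its own variable. So if the formula holds at a normal world, we obtain a tiling by placing $d$ at $(k_1,k_2)$ when $A_d$ holds there after $\alpha_1^{k_1}\alpha_2^{k_2}$.

Conversely, let $f$ be a tiling. Take the disjoint union of $\mathbb{N}$, $\mathbb{N}^2$, and $\{\omega\}$, with all worlds normal. Put $E(0,x_r):=\emptyset$ and $E(j+1,x_r):=\{j\}$. After $k$ applications of $\alpha_r$, the formula $x_r:\bot$ holds at $j\in\mathbb{N}$ iff $j\leq k$. At $(k_1,k_2)$, let $y_r$ denote $\{k_r\}$ and let $y_r'$ denote $\{k_r+1\}$. Then $S$ holds at $(k_1,k_2)$ iff each $\alpha_r$ has been applied exactly $k_r$ times. Finally, let $E(\omega,z_d)$ be the set of points that $f$ does not map to $d$. The formula holds at $\omega$.
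\end{proof}

\section{Conclusion}

Naming evidence after its content has a strong effect on the dynamics of belief. It allows unrestricted quantification over sequences of higher-order expansions without any ambiguity in the semantics. For regular constant specifications that are decidable in exponential time, the resulting logic is decidable, and we have determined its complexity. Letting the agent be told what will persist costs exactly one exponential.

Our results are semantic. Theorem~\ref{t:grz} axiomatizes the principles of $\all$ alone, and we have not given a Hilbert system for the whole language. It would also be interesting to restrict $\all$ to truthful expansions, which would connect it with the defeasibility analysis of knowledge. Our lower bounds expand by formulas that are false at the world of evaluation, so they do not apply directly to that variant.

\end{document}
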